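# Easy to Promise, Hard to Find: The Complexity of Stable and Envy-Free Collaboration in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Haghtalab, Phillips and Shao (2021) proposed stable and envy-free equilibria as ways to divide the work of sampling among $k$ federated learners. For linear utilities, they compute the cheapest stable equilibrium by a convex program. We determine how far this algorithmic result extends.

In their random coverage model, let $\eta$ be the largest probability of a point. Finding a stable equilibrium up to error $c\eta^2$ is PPAD-complete, while error $O(\eta^2\log(1+1/\eta))$ is achievable in polynomial time. The logarithm disappears when each point is shared by boundedly many agents, as in our hard instances. The cheapest stable equilibrium is NP-hard to approximate within any polynomial in $k$. For the cheapest envy-free equilibrium we find the approximation thresholds with their leading constants: $\sqrt k$ for linear utilities and $k$ for random coverage.

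## 1 Introduction

Federated learning lets agents meet their accuracy targets with fewer samples than they would need alone, provided that they accept the way the sampling is divided. Blum et al. (2021) gave two conditions for an acceptable division. It is *stable* if nobody can sample less and still meet her target. It is *envy-free* if nobody can meet her target after trading workloads with an agent who samples less.

They showed that both kinds of equilibria exist under mild conditions, and that both can cost $\Omega(\sqrt k)$ times the social optimum. Their algorithm for optimal equilibria covers stability with linear utilities. For random coverage, existence of a stable equilibrium comes from Brouwer's theorem, and they point to the non-convexity of the equilibrium sets as a sign of intractability. This leaves the following question.

> *When an acceptable division of the work is guaranteed to exist, how accurately and how cheaply can an efficient coordinator realize it?*

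**Finding a Stable Equilibrium.** In Section 3, we show that Brouwer's theorem cannot be replaced by an efficient algorithm for random coverage, unless all of PPAD is tractable. This holds even when every agent wants accuracy $3/4$ and no point has probability above a small constant $\eta$. We also locate the precision at which the hardness starts. It is $\Theta(\eta^2)$ when boundedly many agents share each point, and within a factor $O(\log(1+1/\eta))$ of this in general.

**Approximating Optimal Equilibria.** In Section 4, we settle the three remaining combinations of solution concept and utility.

| | Cheapest stable | Cheapest envy-free |
|---|---|---|
| Linear | convex program (Blum et al.) | ratio $\sqrt k$ achievable, $\sqrt k-k^{\delta}$ NP-hard |
| Coverage | ratio $k^C$ NP-hard for every $C$ | ratio $k+\delta$ achievable, $k-\delta$ NP-hard |

Here $\delta>0$ is an arbitrarily small constant. In the worst case, then, an efficient coordinator who wants envy-freeness can do essentially no better than to output a stable equilibrium (for linear utilities) or to give everyone the same workload (for coverage).

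### 1.1 Related Work

Haghtalab, Qiao and Yang (2024) use information design to reduce the cost of stability in the linear model. Procaccia, Shao and Shapira (2025) study a PAC variant with integer sample sizes. They show that its price of stability is unbounded, and that the planner's optimum is NP-hard to compute but admits a logarithmic approximation. Their hardness concerns the problem without incentive constraints. In our linear setting that problem is a linear program, so all the hardness comes from envy. Akrami and Chaudhury (2026) prove PPAD-hardness for reciprocal, core-stable data exchange, a different model in which data is traded between pairs of agents.

Stable equilibria also arise in public goods games on networks, where their links to independent sets (Bramoullé and Kranton, 2007) and to a quadratic potential (Bramoullé, Kranton and D'Amours, 2014) are known. Papadimitriou and Peng (2021) proved PPAD-hardness for *directed* networks and introduced threshold games. Do Dinh and Hollender (2024) gave tight inapproximability results for directed networks. We likewise use threshold gates, and we reduce from the Pure-Circuit problem of Deligkas et al. (2022). The new difficulty is that coverage has no directed edges: to first order, agents influence one another through a symmetric positive semidefinite (PSD) matrix.

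Regularizing a variational inequality is classical (Facchinei and Pang, 2003). Our contribution there is the bound on how much regularization coverage needs. Our envy-freeness reductions build on two examples of Blum et al., their core with petals and their perfect matchings.

## 2 Problem Formulation

A small example shows where the scale $\eta^2$ comes from. Suppose one agent draws a point with probability $2q$ and another with probability $q$. One sample by the first misses it with probability $1-2q$, and two samples by the second miss it with probability $1-2q+q^2$. The agents are perfect substitutes to first order, but the second-order term records who did the work. We will store bits in this term.

### 2.1 The General Framework

An allocation $\theta\in\mathbb R_+^k$ has cost $|\theta|=\sum_i\theta_i$. Agent $i$ is *active* if $\theta_i>0$, and *satisfied* if her utility $u_i(\theta)$ is at least her target $\mu_i$. An allocation is *feasible* if everyone is satisfied, and $\mathrm{OPT}$ is the least feasible cost.

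**Definition 1 (Blum et al., 2021).** A feasible $\theta$ is a *stable equilibrium* if no agent remains satisfied after lowering only her own contribution. It is an *envy-free equilibrium* if there are no $i,j$ with $\theta_j<\theta_i$ such that $i$ remains satisfied after $\theta_i$ and $\theta_j$ are exchanged.

**Definition 2.** An allocation is *$\varepsilon$-stable* if $u_i(\theta)\ge\mu_i-\varepsilon$ for all $i$, and $u_i(\theta)\le\mu_i+\varepsilon$ for all active $i$.

Inputs are explicit lists of rationals. Our inapproximability results apply even to estimating the optimal cost.

### 2.2 Canonical Settings

**Linear Utilities.** Here $u(\theta)=W\theta$, where $W\in[0,1]^{k\times k}$ is symmetric and PSD with unit diagonal. All targets are $1$.

**Random Coverage.** Agent $i$ has a distribution $(q_{ix})_x$ on $n$ points. As in Blum et al., she rounds $\theta_i$ at random to an adjacent integer, preserving the mean, and draws that many samples. With $\{t\}$ denoting the fractional part, put
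$$g(q,t)=(1-q)^{\lfloor t\rfloor}(1-q\{t\}),\qquad P_x=\prod_j g(q_{jx},\theta_j),\qquad L_i=\sum_x q_{ix}P_x .$$
Thus $P_x$ is the probability that nobody draws $x$. The utility is $u_i=1-L_i/2$, so $i$ is satisfied when $L_i\le\tau_i:=2(1-\mu_i)\in[0,1]$. The *overlap* $\Delta$ is the largest number of supports that contain one point.

The function $g$ is $q$-Lipschitz in $t$, so $L_i$ is $1$-Lipschitz in each coordinate. We will often use $1-qt\le g(q,t)\le e^{-qt}$ and $qe^{-qt}\le 1/(et)$. For $q\le1/2$, we also have
$$-\ln g(q,t)\le 2qt,\qquad -\ln g(q,t)=t(q+q^2/2)+O(q^2+tq^3).\tag{1}$$

If all probabilities are below $1$, then $u_i$ is continuous and strictly increasing in $\theta_i$, so stable and $0$-stable mean the same. If also every $\mu_i<1$, a stable equilibrium exists (Blum et al., Theorem 2 and Appendix B).

## 3 Finding a Stable Equilibrium

Our first result gives hardness in games where existence is guaranteed.

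**Theorem 1.** *There is an absolute constant $c>0$ such that, for every fixed $\eta\in(0,1]$, finding a $c\eta^2$-stable allocation is PPAD-complete in random coverage games with all probabilities at most $\eta$. This holds even if every $\mu_i=3/4$, the overlap is at most $4$, and support sizes are bounded in terms of $\eta$.*

The exponent $2$ cannot be improved.

**Theorem 2.** *In any random coverage game with largest probability $\eta$ and overlap $\Delta$, an $\varepsilon$-stable allocation with*
$$\varepsilon=6\eta^2\ln\bigl(1+\min\{\Delta,1/\eta\}\bigr)$$
*can be found in polynomial time.*

For overlap at most $4$, error $c\eta^2$ is therefore hard and error $10\eta^2$ is easy, whatever the number of agents.

### 3.1 Can Coverage Simulate a Directed Network?

A *threshold network* is a loopless directed graph in which each node $v$ has a set $N(v)$ of one or two inputs and is an input to at most four nodes. Each node has a sign $s_v\in\{+,-\}$ and a rational threshold $t_v\in[0,3]$.

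We represent a node by two agents who are almost perfect substitutes, and encode a bit by which of them works. With point probabilities of order $p$, this choice changes a miss probability by $\Theta(p)$. A pair that puts mass $\Theta(\kappa p)$ on the affected points feels a change of $\Theta(\kappa p^2)$, which is enough to break its own tie. Its samples disturb those points by only $O(\kappa p)$. For a small constant $\kappa$, information therefore flows one way.

Let $\kappa\in(0,1]$ be a small rational constant and $m$ a large integer. Set
$$p=\frac1{32m},\qquad \varepsilon=\frac{\kappa p^2}{10^5},\qquad h=\lceil m/\varepsilon^2\rceil.$$
The domain consists of disjoint blocks, and every distribution is constant on each block. We write $P_X$ for the common value of $P_x$ on a block $X$. Every agent has $\mu_i=3/4$, that is, $\tau_i=1/2$.

**Pairs.** Node $v$ has blocks $X_v,Y_v$ of $m$ points each, and two *pair agents* $A_v,B_v$ with weights $w_{A_v}=2$ and $w_{B_v}=1$. Agent $i$ of the pair puts probability $w_ip$ on each point of $X_v$ and $2w_ip$ on each point of $Y_v$. The pair's *reader* is $A_v$ if $s_v=+$, and $B_v$ otherwise. She also puts probability $w_i\kappa p^2$ on each point of $X_u$, for $u\in N(v)$.

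So far each agent has assigned mass at most $1/4$. Let $\Lambda_i$ be the part of $L_i$ that comes from these points. We want her constraint to read $\Lambda_i\le\lambda_i$, where
$$\lambda_i=\frac{w_i}{32}\Bigl(1+\mathbf 1[i\text{ is the reader}]\;\kappa p\bigl(\tfrac12|N(v)|+\tfrac16 pt_v\bigr)\Bigr)\in\Bigl[\frac1{32},\frac18\Bigr].$$

**Padding.** To arrange this, give each pair agent $i$ two new blocks, $H_i$ of size $h$ and $D_i$ of size $m$. She spreads mass $1/2-\lambda_i$ over $H_i$ and her remaining mass over $D_i$. A new *helper* agent $i'$ spreads mass $1/2$ over each of these blocks. All probabilities in the game are at most $1/m$.

**Signals.** Define
$$R_v=P_{X_v}+2P_{Y_v},\qquad y_v=\frac6p\Bigl(P_{X_v}-\frac12\Bigr),\qquad S_v=\sum_{u\in N(v)}y_u-t_v .$$
For an agent $i$ of node $v$, substitution gives the exact identity
$$E_i:=\frac{32}{w_i}(\Lambda_i-\lambda_i)=R_v-1+\mathbf 1[i\text{ is the reader}]\,\frac{\kappa p^2S_v}{6}.\tag{2}$$

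Call $\theta$ *admissible* if:

1. every helper meets the conditions of $\varepsilon$-stability;
2. every active pair agent has $L_i\ge1/2-2\varepsilon$;
3. at least one agent of each pair has $L_i\le1/2+2\varepsilon$.

Every $\varepsilon$-stable allocation is admissible. We will need the weaker notion in Section 4.

**Lemma 1.** *If $\theta$ is admissible, then for every pair agent $i$,*
$$L_i\le\tfrac12+2\varepsilon\ \Rightarrow\ E_i\le224\varepsilon,\qquad L_i\ge\tfrac12-2\varepsilon\ \Rightarrow\ E_i\ge-224\varepsilon .$$

The reason is that the helper covers almost all of $D_i$, while almost none of $H_i$ is covered. The proof is in Appendix A.

Call a node *low* if $y_v\le0.7$ and *high* if $y_v\ge1.38$.

**Lemma 2.** *There are absolute constants $\kappa$ and $m_0$ such that, for $m\ge m_0$ and admissible $\theta$, every node has $0.69\le y_v\le1.39$. The node is low if $A_v$ is inactive, and high if $B_v$ is inactive.*

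*Proof.* The last term of (2) has absolute value at most $\kappa p(1+p/2)\le2\kappa p$. By condition 3 and Lemma 1, $R_v\le1+3\kappa p$. Some agent of the pair is active, since otherwise $P_{Y_v}=1$ and $R_v\ge2$. Condition 2 then gives $|R_v-1|\le3\kappa p$.

Let $a=2p\theta_{A_v}$ and $b=p\theta_{B_v}$. From $1/2\le R_v\le3e^{-(a+b)}$ we get $a+b\le2$. This holds at every node, so every pair agent contributes at most $2/p$. By (1), the at most four outside readers of $X_v$ add at most $32\kappa p$ to $-\ln P_{X_v}$.

Write $P=P_{X_v}$ and $\xi=\kappa p+p^2$. With absolute implied constants, (1) gives
$$\begin{aligned}-\ln P&=a+b+p(a+b/2)+O(\xi),\\ -\ln P_{Y_v}&=2(a+b)+p(4a+2b)+O(\xi).\end{aligned}$$
Hence $P_{Y_v}=P^2\bigl(1-p(2a+b)\bigr)+O(\xi)$. Substituting into $R_v=1+O(\xi)$ yields
$$(2P-1)(P+1)=2pP^2(2a+b)+O(\xi).$$
It follows that $P=1/2+O(p)$, and so $a+b=\ln2+O(p)$. Using this estimate of $P$ in the same equation gives $3(P-1/2)=p(2a+b)/2+O(\xi)$, that is,
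$$y_v=2a+b+O(\kappa+p).$$
Up to $O(\kappa+p)$, the signal thus lies between $\ln2=0.693\ldots$ and $2\ln2=1.386\ldots$. It takes the first value when $a=0$ and the second when $b=0$. Choose $\kappa$ and $m_0$ so that the error is at most $0.003$. ∎

Say that $v$ is *pushed up* if $s_vS_v\ge0.1$, and *pushed down* if $s_vS_v\le-0.1$.

**Lemma 3.** *Let $\theta$ be admissible. If $v$ is pushed up and $L_{A_v}\le1/2+2\varepsilon$, then $B_v$ is satisfied and inactive, and $v$ is high. If $v$ is pushed down and $L_{B_v}\le1/2+2\varepsilon$, then $A_v$ is satisfied and inactive, and $v$ is low.*

*Proof.* By (2), $E_{A_v}-E_{B_v}=\kappa p^2s_vS_v/6$. In the first case,
$$E_{B_v}\le224\varepsilon-\kappa p^2/60<-224\varepsilon.$$
Lemma 1 gives $L_{B_v}<1/2-2\varepsilon$. So $B_v$ is satisfied, and she is inactive by condition 2. Now apply Lemma 2. The second case is symmetric. ∎

### 3.2 Proof of Theorem 1

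In a Pure-Circuit instance, every node is the output of exactly one gate, and the nodes of a gate are distinct. The task is to assign values in $\{0,1,\bot\}$ subject to these rules.

- NOT negates an input in $\{0,1\}$.
- NOR outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- PURIFY has two outputs, at least one of them in $\{0,1\}$. Both equal the input if the input is in $\{0,1\}$.

This problem is PPAD-complete even when every node feeds at most two nodes (Deligkas et al., 2022, Corollary 2.3).

Read low as $0$, high as $1$, and anything else as $\bot$. Assign signs and thresholds to gate outputs as follows. The last three gates are for later use.

| Gate | NOT | NOR | PURIFY | COPY | OR | AND |
|---|---|---|---|---|---|---|
| $(s_v,t_v)$ | $(-,1)$ | $(-,1.7)$ | $(+,0.9)$ and $(+,1.2)$ | $(+,1)$ | $(+,1.7)$ | $(+,2.4)$ |

In an $\varepsilon$-stable allocation, nodes pushed up are high and nodes pushed down are low, by Lemma 3. A low signal is at least $0.1$ below each one-input threshold, and a high signal is at least $0.1$ above each. Two signals sum to at most $1.4$ if both are low, and to at least $2.07$ if one is high. They sum to at most $2.09$ if one is low, and to at least $2.76$ if both are high. For PURIFY, an input signal of at least $1$ makes the first output high, and any other signal makes the second output low. Thus all gates are respected.

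Take $m=\max\{m_0,\lceil1/\eta\rceil\}$. Then all probabilities are at most $\eta$, and $\varepsilon\ge c\eta^2$ for an absolute $c>0$. Each point lies in at most four supports, and each support has at most $h+5m$ points. This proves hardness. Membership in PPAD is verified in Appendix A. ∎

### 3.3 Proof of Theorem 2

If $\eta>1/2$, the claimed error exceeds $1/2$ and $\theta=0$ suffices. So assume $1/n\le\eta\le1/2$. Let $D=\min\{\Delta,1/\eta\}$ and $\sigma=1/(\eta D)\ge1$, and define
$$f(t)=\int_0^t\frac{4\eta^2\,ds}{(\sigma+s)(1+\eta s)},\qquad F_i(\theta)=\tau_i-L_i(\theta)+f(\theta_i).$$
In effect, we relax an agent's target slightly as she contributes more. Splitting the integral at $1/\eta$ shows that
$$0\le f\le\bar f:=4\eta^2\bigl(1+\ln(1+D)\bigr).$$
This small change makes the game strongly monotone.

**Lemma 4.** *Suppose no coordinate of $\theta$ is an integer, and let $J_{ij}=-\partial L_i/\partial\theta_j$. Then $v^\top Jv\ge-\frac34\sum_jf'(\theta_j)v_j^2$ for all $v\in\mathbb R^k$.*

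*Proof.* Put $\bar\theta_j=\min\{\theta_j,1\}$. Differentiation gives
$$J_{ij}=\sum_xP_xq_{ix}q_{jx}(1+r_{jx}),\qquad r_{jx}=\frac{q_{jx}\{\theta_j\}}{1-q_{jx}\{\theta_j\}}\in[0,\,2q_{jx}\bar\theta_j].$$
With $a_x=\sum_jq_{jx}v_j$ and $b_x=\sum_jq_{jx}r_{jx}v_j$, completing the square gives
$$v^\top Jv=\sum_xP_x(a_x^2+a_xb_x)\ge-\sum_xP_xb_x^2/4 .$$
By Cauchy–Schwarz,
$$\frac{b_x^2}{4}\le\Bigl(\sum_jq_{jx}\bar\theta_j^2(\sigma+\theta_j)\Bigr)\Bigl(\sum_j\frac{q_{jx}^3v_j^2}{\sigma+\theta_j}\Bigr).$$

Let $\ell_x=\sum_jq_{jx}\theta_j$. The first factor is at most $\ell_x+\sigma\min\{\ell_x,\eta\Delta\}$. This is at most $2(1+\ell_x)$, because $\sigma$ is either $1$ or $1/(\eta\Delta)$. In the second factor, use
$$q_{jx}^2(1+\eta\theta_j)\le\eta^2(1+q_{jx}\theta_j)\le\eta^2(1+\ell_x).$$
Since $P_x\le e^{-\ell_x}$ and $2(1+\ell)^2e^{-\ell}\le8/e<3$ for $\ell\ge0$, we obtain
$$\frac{P_xb_x^2}{4}\le\sum_j\frac{3\eta^2q_{jx}v_j^2}{(\sigma+\theta_j)(1+\eta\theta_j)} .$$
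Summing over $x$ proves the lemma. ∎

Let $B=\lceil n/\eta^2\rceil$ and $\nu=f'(B)/4\ge1/\mathrm{poly}(n)$. The map $F$ is continuous, and smooth on each unit cell. Integrating Lemma 4 along generic segments and using continuity gives
$$\langle F(\theta)-F(\theta'),\theta-\theta'\rangle\ge\nu\|\theta-\theta'\|_2^2\qquad\text{on }[0,B]^k .$$
Also $F$ is $(k+1)$-Lipschitz, because $|J_{ij}|\le1$ and $f'\le1$. Let $\Pi$ be the projection onto $[0,B]^k$. Expanding the squared distance shows that
$$\theta\mapsto\Pi\Bigl(\theta-\frac{\nu}{(k+1)^2}F(\theta)\Bigr)$$
is a contraction with ratio $\sqrt{1-\nu^2/(k+1)^2}$. Its fixed point $\theta^*$ has these properties.

- If $\theta_i^*>0$, then $F_i(\theta^*)\le0$, so $L_i\ge\tau_i$.
- If $\theta_i^*<B$, then $F_i(\theta^*)\ge0$, so $L_i\le\tau_i+\bar f$.
- If $\theta_i^*=B$, then $L_i\le n/(eB)\le\tau_i+\bar f$.

Polynomially many iterations, at polynomial precision, find $\theta^*$ to within $\eta^2/(2k)$ in every coordinate. Set to zero each computed coordinate that is at most $\eta^2/(2k)$. Every agent who remains active is active in $\theta^*$, and every $L_i$ is within $\eta^2$ of its value at $\theta^*$. The error in utility is therefore at most $(\bar f+\eta^2)/2\le6\eta^2\ln(1+D)$. ∎

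## 4 Approximating Optimal Equilibria

We now ask for equilibria of low cost. We state the results with overviews here and give full proofs in Appendices B–D.

### 4.1 Stability for Coverage Utilities

**Theorem 3.** *For all fixed $C>0$ and $\eta\in(0,1]$, it is NP-hard to approximate the least cost of a stable equilibrium in random coverage within a factor $k^C$. This holds even if all probabilities are at most $\eta$, every $\mu_i=3/4$, and the overlap is at most $6$.*

Two nodes that copy each other can settle on either bit, so a threshold network can guess an assignment and evaluate a formula. We attach an agent who has very little mass on the output block. She is satisfied for free if the formula evaluates to true. Otherwise she has to cover that block herself, at great cost.

### 4.2 Envy-Freeness for Linear Utilities

**Theorem 4.** *For linear utilities, an envy-free equilibrium of cost at most $\sqrt k\cdot\mathrm{OPT}$ can be found in polynomial time. For every fixed $\delta\in(0,1/2)$, it is NP-hard to approximate the least cost of an envy-free equilibrium within a factor $\sqrt k-k^\delta$, even if $W$ is positive definite.*

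One core agent can serve almost $k$ petal agents at cost about $\sqrt k$. We put her on the verge of envying them, so that she accepts this load only if a small third group contributes enough in total. The most that this group can contribute without envy of its own is governed by the independence number of a graph. If it falls short, each petal must contribute almost $1$.

### 4.3 Envy-Freeness for Coverage Utilities

**Theorem 5.** *In random coverage, the cheapest feasible allocation with equal contributions is envy-free and costs at most $k\cdot\mathrm{OPT}$. For every fixed $\delta\in(0,1)$, it is NP-hard to approximate the least cost of an envy-free equilibrium within a factor $k-\delta$.*

The equal allocation can be found to any desired relative accuracy by bisection. In the reduction, which uses individual targets, one agent has to take about $K\gg k^2$ samples. If an exact cover exists, the others can sample so little that she needs her own samples. If not, their samples alone satisfy her. She then envies anyone who works less, so everybody must take about $K$ samples.

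## 5 Conclusion

Of the four optimization problems in the table of Section 1, the one solved by Blum et al. is the only tractable one, unless $\mathrm P=\mathrm{NP}$. Stable equilibria of coverage games can nevertheless be approximated to error about $\eta^2$, even though a single sample can move a utility by order $\eta$.

Two questions remain. We do not know whether the logarithm in Theorem 2 is needed when the overlap is unbounded. Also, Theorems 3–5 concern exact equilibria and rely on inverse-polynomial differences in utility. Better cost guarantees may be possible if agents ignore small incentives.

## A Proof of Lemma 1 and Membership in PPAD

**Proof of Lemma 1.** Note that $\varepsilon\le1/128$. Agent $i$ has at most $5m$ points outside $H_i$. If she is active, these account for at least $\lambda_i-2\varepsilon\ge1/64$ of $L_i$, and for at most $5m/(e\theta_i)$. Hence $\theta_i\le120m\le m/\varepsilon$.

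The helper has $L_{i'}=(P_{D_i}+P_{H_i})/2$. There are two cases.

- If $\theta_{i'}\ge m/\varepsilon$, then $P_{D_i}\le e^{-1/(2\varepsilon)}\le\varepsilon$. As she is active, $P_{H_i}\ge1-4\varepsilon-P_{D_i}\ge1-5\varepsilon$.
- Otherwise, $P_{H_i}\ge1-(\theta_i+\theta_{i'})/(2h)\ge1-\varepsilon$. As $L_{i'}\le1/2+2\varepsilon$, we get $P_{D_i}\le5\varepsilon$.

Let $d_i$ be the mass of $i$ on $D_i$. In both cases,
$$(L_i-\tfrac12)-(\Lambda_i-\lambda_i)=d_iP_{D_i}-(\tfrac12-\lambda_i)(1-P_{H_i})\in[-5\varepsilon,5\varepsilon].$$
The lemma follows, since $32(2\varepsilon+5\varepsilon)/w_i\le224\varepsilon$. ∎

**Membership.** Finding a point that is moved by at most a given distance under a polynomial-time computable self-map of a box, with polynomial Lipschitz constant, is in PPAD (Etessami and Yannakakis, 2010). For fixed $\varepsilon>0$, let $B=\lceil n/\varepsilon\rceil$ and apply this to $T(\theta)=\Pi(\theta+L(\theta)-\tau)$ on $[0,B]^k$.

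Suppose $\theta'=T(\theta)$ is within $\xi=\varepsilon/(k+1)$ of $\theta$ in each coordinate. If $\theta'_i>0$, then $L_i(\theta)\ge\tau_i-\xi$. If $\theta_i'<B$, then $L_i(\theta)\le\tau_i+\xi$. If $\theta_i'=B$, then $L_i(\theta')\le\varepsilon$. Since $|L_i(\theta')-L_i(\theta)|\le k\xi$, the allocation $\theta'$ is $\varepsilon$-stable. ∎

## B Proof of Theorem 3

We reduce from 3SAT with at most four occurrences of each variable, which is NP-complete (Tovey, 1984). We may assume that $C$ is an integer and that the formula is large.

**Construction.** For each variable $x$, create nodes $x$ and $x'$, each a COPY of the other. Add literal nodes $x^+$ and $x^-$, both with input $x$, and with parameters $(+,1.2)$ and $(-,0.9)$ respectively. Evaluate the formula from the literal nodes by binary OR and AND gates. Negate the result to get a node $o$. Build the game of Section 3.1 with $m=\max\{m_0,\lceil1/\eta\rceil\}$.

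Add an agent $z$ and her helper $z'$. Let $k$ be the total number of agents, $K=k^{C+2}$, and $\rho=\kappa p^2/K$. Agent $z$ puts probability $\rho$ on each point of $X_o$. She is padded as before, using
$$\lambda_z=\rho m\bigl(\tfrac12+\tfrac p6\bigr),\qquad |H_z|=\lceil100K/(\rho mp)\rceil.$$
The game has polynomial size and overlap at most $6$.

If $\theta_z\le K$, then $z$ adds at most $2\kappa p^2$ to $-\ln P_{X_o}$. That block has no other outside reader, so Lemmas 1–3 still hold.

Suppose that $\theta_z,\theta_{z'}\le K$ and that $z'$ is satisfied. Then $P_{D_z}\le1-P_{H_z}\le K/|H_z|$, and so
$$\Bigl|L_z-\frac12-\frac{\rho mp\,(y_o-1)}6\Bigr|\le\frac{\rho mp}{100}.\tag{3}$$
Thus $z$ is satisfied if $o$ is low, and unsatisfied if $o$ is high.

**Unsatisfiable formulas.** Suppose a stable equilibrium has cost at most $K$. If $y_x\ge1$, then $x^-$ is low, and otherwise $x^+$ is low. So there is a truth assignment under which every false literal is low. It falsifies some clause. The output of that clause is low, hence so is the conjunction, and $o$ is high. By (3), $z$ is unsatisfied, a contradiction. Every stable equilibrium therefore costs more than $K$.

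**Satisfiable formulas.** A satisfying assignment gives each node an intended bit, and $o$ gets $0$. Fix at zero the contribution of $z$, of $A_v$ at nodes with bit $0$, and of $B_v$ at nodes with bit $1$. The remaining agents form a coverage game with targets $3/4$, so they have a stable equilibrium $\theta$.

This allocation is admissible. By Lemma 2, every node carries its intended bit, so every node is pushed in its intended direction. By Lemma 3, all pair agents fixed at zero are satisfied.

Pair agents contribute at most $2/p$ each. If a helper $i'$ contributes at least $1$, her constraint is tight, so
$$e^{-\theta_{i'}/(2m)}\ge P_{D_i}=1-P_{H_i}\ge\frac1{2|H_i|}.$$
Hence $\theta_{i'}\le2m\ln(2|H_i|)$, and this also applies to $z'$. The total cost is $O(k+\log K)=O(k)$, with constants depending on $\eta$ and $C$. In particular (3) applies, and $z$ is satisfied. So $\theta$ is stable in the whole game.

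The ratio between the two cases is $K/O(k)$, which exceeds $k^C$ for large $k$. ∎

## C Proof of Theorem 4

**The algorithm.** Minimize the convex quadratic $\frac12\theta^\top W\theta-|\theta|$ over $\theta\ge0$. This takes polynomial time (Kozlov et al., 1980), and the optimality conditions say that the minimizer $\theta$ is stable. Let $y$ be socially optimal, and write $\|v\|_W^2=v^\top Wv$. Then
$$\|\theta\|_W^2=|\theta|\le\theta^\top Wy\le\|\theta\|_W\|y\|_W .$$
Since $W$ has entries in $[0,1]$ and unit diagonal,
$$|\theta|\le\sqrt k\,\|\theta\|_2\le\sqrt k\,\|\theta\|_W\le\sqrt k\,\|y\|_W\le\sqrt k\cdot\mathrm{OPT}.$$

Agents with $W_{ij}=1$ have identical rows, because $W$ is PSD. Averaging contributions within each such class preserves utilities, cost and stability. Now $\theta_j<\theta_i$ implies $W_{ij}<1$, and a swap leaves $i$ with utility $1-(1-W_{ij})(\theta_i-\theta_j)<1$. So the allocation is envy-free. This last step is the argument of Blum et al. (Section 5.2).

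**Construction.** Given a graph $G$ on $r$ vertices and a number $s\le r$, it is NP-hard to distinguish $\alpha(G)\ge s$ from $\alpha(G)\le s/32$, where $\alpha$ is the independence number (Arora and Safra, 1998). By adding universal vertices, assume that $r\ge4$ and that no vertex is isolated. Set
$$\gamma=\frac1{4r^2},\quad M=64r^6,\quad N=M^{2\lceil1/\delta\rceil},\quad a=\frac1{\sqrt N+1},\quad\beta=\frac1{N^2},\quad b=\frac{\beta sr}{8M}.$$
There are $r$ *vertex agents* for each vertex, $M$ *anchors*, $N$ *petals*, and one *core* $c$. Two vertex agents are *neighbors* if their vertices are adjacent. The nonzero off-diagonal entries of $W$ are:

| Pair | Entry |
|---|---|
| two neighbors | $\gamma$ |
| vertex agent and anchor | $(1-\gamma/2)/M$ |
| core and petal | $a$ |
| vertex agent and petal | $\beta$ |
| core and anchor | $b$ |

Without the last two kinds of entries, $W$ has two diagonal blocks. The core–petal block has least eigenvalue $1-a\sqrt N=a$. The other has least eigenvalue at least $1-\gamma r^2-r/\sqrt M\ge1/2$. The omitted entries have row sums at most $\beta N<a\le1/2$. Hence $W$ is positive definite.

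After swapping with $j$, agent $i$ has utility
$$\theta_j+W_{ij}\theta_i+\sum_{l\ne i,j}W_{il}\theta_l.\tag{4}$$
Let $Z$ denote the total contribution of the vertex agents.

**The case $\alpha(G)\ge s$.** Take a maximum independent set. Its agents contribute $1/4$ each, so $Z\ge sr/4$. The other vertex agents and the petals contribute $0$. The core contributes $\theta_c=(1-\beta Z)/a\ge1$, and each anchor contributes
$$t=1-(1-\gamma/2)Z/M-b\theta_c\in[1-\gamma/2,\,1].$$

Petals and anchors have utility exactly $1$, and the core is satisfied. Each vertex agent receives between $1-\gamma$ and $1-\gamma/2$ from the anchors. She receives at least $\gamma$ more, either from herself or, by maximality of the independent set, from her neighbors. So the allocation is feasible.

Anchors envy nobody, because their constraints are tight and all off-diagonal entries are below $1$. An active vertex agent can swap downward only with an inactive agent, and then (4) is at most $\gamma/4+1-\gamma/2<1$. For the core, note that $bM\le\beta Z/2$. Her utility after a swap is at most:

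- $1-\beta Z+bM$, with a petal;
- $1/4+bM$, with a vertex agent;
- $t+b\theta_c+bM\le1-Z/(2M)+bM$, with an anchor.

All three are below $1$. The allocation is envy-free and costs at most $\sqrt N+2M$.

**The case $\alpha(G)\le s/32$.** We show that every envy-free $\theta$ costs at least $N-2\sqrt N$. We may assume $|\theta|\le N$, so that the least contribution is below $1$. By (4), envy-freeness implies
$$\theta_j<\theta_i\quad\Longrightarrow\quad W_{ij}\theta_i<1\ \text{ and }\ \sum_{l\ne i}W_{il}\theta_l<1.\tag{5}$$

Suppose a vertex agent has $\theta_i\ge1/\gamma$. She is above the minimum, so by (5) each of her neighbors contributes less than $1/\gamma$. Applying (5) to a neighbor gives $\gamma\theta_i<1$, a contradiction. Thus $Z\le r^2/\gamma=\gamma M/4$. By feasibility, each anchor contributes at least $1-Z/M-bN\ge1-\gamma/2$. So every vertex agent receives at least $1-\gamma$ from the anchors.

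Suppose now that some petal $j$ has $\theta_j<\theta_c$. The core does not envy her, and she is satisfied, so
$$\theta_j+a\theta_c+bM/2<1\le\theta_j+a\theta_c+\beta Z .$$
Hence $Z>sr/16$. Applying (5) to the core also shows that some petal contributes less than $1/(aN)\le1/r$.

Any vertex agent with $\theta_i\ge1/r$ is therefore above the minimum. By (5) and the bound on the anchors, her neighbors contribute less than $1$ in total. Moreover $\theta_i<1$, since otherwise a swap with a neighbor would leave her utility at least $\gamma+(1-\gamma)=1$.

Call a vertex *heavy* if its agents contribute at least $1$ in total. A heavy vertex has an agent contributing at least $1/r$, so the heavy vertices are independent. Each accounts for less than $r$. Thus
$$Z\le r\alpha(G)+r\le2r\alpha(G)\le sr/16,$$
a contradiction.

So every petal has $\theta_j\ge\theta_c$. Her constraint gives $(1+a)\theta_j\ge1-\beta Z$, whence $\theta_j\ge1-a-\beta Z\ge1-2/\sqrt N$. Therefore $|\theta|\ge N-2\sqrt N$.

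**The gap.** Since $k=N+M+r^2+1\le(\sqrt N+1)^2$ and $k^\delta\ge M^2$,
$$\frac{N-2\sqrt N}{\sqrt N+2M}\ge\sqrt N-2M-2\ge\sqrt k-2M-3>\sqrt k-k^\delta.\qquad∎$$

## D Proof of Theorem 5

As Blum et al. observe, raising every contribution in a feasible allocation to the largest one gives an envy-free equilibrium. Applied to a social optimum, this proves the first claim.

**Construction.** We reduce from Exact Cover by 3-Sets, which is NP-complete (Garey and Johnson, 1979). The input is a family of distinct triples on $3t$ elements, and the question is whether some of them partition the elements. Take $1200$ disjoint copies of the instance, and put $T=300t$.

The domain consists of all elements, a point $y_S$ for each triple $S$, and two points $x_0,x_*$. There is an agent for each triple, a *watcher* for each element and for $x_*$, and two agents $d$ and $c$. Let $k$ be their number, $K=\lceil10k/\delta\rceil^2$, and $\rho=K^{-3}$.

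- Agent $d$ has all her mass on $x_0$, and $\tau_d=0$. She is satisfied exactly when $P_{x_0}=0$, which is equivalent to $\theta_d\ge1$.
- Agent $S$ is uniform on $S\cup\{y_S\}$, and $\tau_S=13/16$. She is satisfied exactly when $\sum_{x\in S\cup\{y_S\}}(1-P_x)\ge3/4$.
- The watcher of $x$ has mass $\rho$ on $x$ and the rest on $x_0$. She has $\tau=3\rho/4$ if $x$ is an element, and $\tau=\rho(1-1/K)^K$ if $x=x_*$.
- Agent $c$ has mass $1/K$ on $x_*$, mass $K^{-3/2}$ on each $y_S$, and the rest on $x_0$. Her target is chosen so that, when $P_{x_0}=0$, she is satisfied exactly when
$$V:=\sum_S(1-P_{y_S})+\sqrt K\,(1-P_{x_*})\ge T+2 .$$

Every agent can meet her target alone. In an allocation of cost at most $kK$, the factor that a watcher contributes to $P_x$ at her own point is at least $1-\rho kK>1-1/K$.

**If an exact cover exists.** Let the triples of the cover, in all copies, contribute $1$. Set $\theta_d=1$ and $\theta_c=K$, and let everyone else contribute $0$. Every element has $P_e=3/4$, and $P_{x_*}=(1-1/K)^K$. Also $V\ge\sqrt K/2\ge T+2$. So the allocation is feasible.

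If $d$ swaps with an inactive agent, then $P_{x_0}>0$. If a triple of the cover swaps with an inactive agent, her sum falls to at most $1/2+K^{-1/2}<3/4$, since distinct triples share at most two elements. If $c$ swaps with anyone, then $P_{x_0}$ stays $0$ and
$$V\le T+1+kK^{-3/2}+\sqrt K\,(1/K+\rho K)<T+2 .$$
So the allocation is envy-free, and it costs at most $K+k$.

**If no exact cover exists.** We show that every envy-free $\theta$ costs more than $k(K-1)$. We may assume $|\theta|\le kK$. Put $\pi_S=1-g(1/4,\theta_S)$ and $\sigma_e=\sum_{S\ni e}\pi_S$. The constraint of the watcher of $e$ gives
$$(1-1/K)\prod_{S\ni e}(1-\pi_S)\le3/4,\tag{6}$$
and in particular $\sigma_e\ge1/4-1/K$.

We claim that $\sum_S\pi_S\ge t/4+1/600$ in each copy. Otherwise $\sum_e\sigma_e<3t/4+1/200$ in some copy, so every element there has
$$\sigma_e<1/4+1/200+3t/K\le0.26.$$
The triples of that copy with $\pi_S>0.13$ are then pairwise disjoint. As there is no exact cover, they miss some element $e$. Since $-\ln(1-\pi)\le1.08\,\pi$ for $0\le\pi\le0.13$,
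$$\prod_{S\ni e}(1-\pi_S)\ge\exp(-1.08\cdot0.26)>0.755,$$
which contradicts (6). This proves the claim.

Summing over the copies gives $V\ge\sum_S\pi_S\ge T+2$. If $c$ swaps with an agent who contributes less, no other agent's contribution decreases. So this bound and $P_{x_0}=0$ both persist, and $c$ remains satisfied. Envy-freeness therefore forces $\theta_c$ to be the least contribution.

Finally, $\theta_c\le K-1$ would give $P_{x_*}>(1-1/K)^K$, leaving the watcher of $x_*$ unsatisfied. Hence $|\theta|>k(K-1)$.

The ratio between the two cases exceeds
$$\frac{k(K-1)}{K+k}=k-\frac{k(k+1)}{K+k}>k-\delta.\qquad∎$$
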